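# Causal Imitation Learning without a Confounding Horizon: Separating a Finite-State Hidden Regime from Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations can be confounded both by information that only the expert sees and by action noise that nobody sees. The existing approach uses old history as an instrument and needs the noise to be forgotten after a known number of steps. We show that this does not identify the imitator's target, and we give a method that does. We assume that the expert's private information is an $m$-valued Markov chain that affects stochastic transitions, and that the noise is additive and exogenous. Its temporal dependence is unrestricted. Under two rank conditions, demonstrations identify the expert, the hidden dynamics and the history-dependent target. In tabular problems with at least $2m$ states and enough state–action cells, identification holds for every centred noise law with full-support marginals and almost every environment. For well-conditioned tabular problems, which need at least $2m^2-m$ states, we give a polynomial-time algorithm. From $N$ demonstrations of length $T$, it either reports that an observable rank check has failed or recovers the expert, up to the average noise, at rate $(NT)^{-1/2}$. This holds for every fixed noise sequence of bounded mean square, even when $N=1$.

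## 1 Introduction

Imitation Learning (IL) from a fixed dataset can fail when unrecorded variables influence the demonstrations. The expert may act on private information (Ortega et al., 2021; Swamy et al., 2022b; Vuorio et al., 2024). The recorded actions may also contain temporally correlated noise (Swamy et al., 2022a). Both make past actions predictive of future ones, yet an imitator should reproduce the first effect and discard the second.

Shao, Kleine Buening and Kwiatkowska (2025) put both confounders in one model and asked whether offline imitation remains possible. They assume that the noise has a finite horizon $k$, use the history from $k$ steps earlier as an instrument, and state that this identifies a history-dependent policy. However, the biased behaviour-cloning solution satisfies their moment restriction exactly. Whether the two confounders can be separated was therefore left open.

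We show that they can when the private information is a finite Markov chain, which we call the *regime*. The expert's command responds to where a random transition lands, while exogenous noise does not. The difficulty is that the landing state also carries information about the regime, and through it about past and future noise. We resolve this by comparing histories that arrive at the same state. If their regimes agree, their expected commands cancel, and this cancellation can be found by linear algebra.

Our contributions are as follows.

- We show that additive noise with a finite horizon does not identify the target of Shao et al. (Proposition 2.1).
- For finite Markov regimes and general state spaces, we identify the expert, the regime dynamics and that target under two rank conditions, with no confounding horizon (Theorem 4.3). In tabular problems, $2m$ states suffice generically, given enough state–action cells and full-support noise (Theorem 4.5).
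- We give a spectral algorithm, Pair-IL, for well-conditioned tabular problems. Whenever its rank check passes, it attains the parametric rate under arbitrary fixed noise of bounded mean square, up to one unavoidable offset (Theorem 4.7).
- We bound its imitation gap when the test-time noise is stable in total variation and acts only through the executed action (Theorem 4.9).

### 1.1 Related Works

**Causal Imitation Learning.** Swamy et al. (2022a) treat finite-horizon noise with past states as instruments, and Zeng et al. (2025) test which past variables are valid instruments. Vuorio et al. (2024) identify a privileged expert offline when the latent variable is fixed, demonstrations are infinitely long and recurrent, and there is no correlated noise. Bo and Ghassami (2026) use proxies to identify an interventional policy under measurement error. Zhang et al. (2020) and Kumor et al. (2021) give graphical criteria for imitability. We know of no earlier identification or finite-sample result that allows both a changing hidden regime and noise with unknown, unrestricted memory.

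**Latent Dynamics and Differencing.** Using the past as a proxy for a hidden state is standard (Hsu et al., 2012; Hu and Shum, 2012; see also Miao et al., 2018). These dynamic results, and recent ones for switching models (Balsells-Rodas et al., 2026), need the observations to have finite memory given the hidden chain. Correlated noise destroys that property. Kitamura and Laage (2018) identify static mixtures of regressions with unknown error laws from full conditional distributions. Our estimator uses only first moments of the next action.

Several of our tools are borrowed. Projecting out an unrestricted nuisance follows Bonhomme (2012). Cancelling a common term across pairs follows pairwise differencing (Honoré and Powell, 1994) and blind channel identification (Xu et al., 1995). Linearising a bilinear equation and then diagonalising follows De Lathauwer (2006) and Leurgans et al. (1993). What is new is the pairwise equation that removes an unknown policy and unknown noise together, and the guarantees that follow from it.

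## 2 Preliminaries: Histories as Instruments

Write $z_t$ for the expert-observable confounder and $u_t$ for the expert-unobservable one. Shao et al. (2025) denote them by $u^o_t$ and $u^\varepsilon_t$. Recorded actions are

$$a_t=\pi_E(s_t,z_t)+u_t. \tag{1}$$

With $h_t=(s_1,a_1,\dots,s_t)$, their target is $\pi_h(h_t)=\mathbb E[\pi_E(s_t,z_t)\mid h_t]$. If $u_t$ is centred and independent of $h_{t-k}$, then $\pi_h$ solves the Conditional Moment Restriction (CMR)

$$\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]=0. \tag{2}$$

**Proposition 2.1.** *The behaviour-cloning policy $\mathbb E[a_t\mid h_t]$ always solves (2). Moreover, there are two models with additive noise of horizon at most two that have the same demonstration law and different targets $\pi_h$.*

So (2) cannot exclude behaviour cloning from a policy class that contains it, and no other method can identify $\pi_h$ without further assumptions. All proofs are in Appendix A.

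## 3 A Framework without a Confounding Horizon

**MDPs with a Hidden Regime.** The state space $\mathcal S$ is standard Borel with a $\sigma$-finite reference measure, and actions lie in $\mathbb R^d$. Identities between functions of the state hold almost everywhere.

**Assumption 3.1 (Regimes and Noise).** The process $z$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $\Gamma$, started from a stationary law $\nu$ with positive entries. The initial state, $z$ and $u$ are mutually independent. Actions are integrable and satisfy (1), with $\mathbb Eu_t=0$. Given both confounder paths and $(h_t,a_t)$, the next state has a positive density $\mathcal P(\cdot\mid s_t,a_t,z_t,u_t)$.

The noise need not be stationary, mixing or Gaussian.

**Example 3.2.** A pilot knows which of a few payloads a drone is carrying, but the flight log omits it. The payload changes both the dynamics and the pilot's commands. Wind perturbs the executed actions and may stay correlated for the whole flight.

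By (1), the transition density in regime $j$ is $\mathcal P(\cdot\mid s,a,j,a-\pi_E(s,j))$, a function of $(s,a)$. We write it as $P_j(\cdot\mid c)$, where the *input* $c=\chi(s,a)$ is a known summary through which it factors. The choice $c=(s,a)$ is always allowed. A problem is *tabular* if there are $n<\infty$ states and a finite set $\mathcal C$ of inputs, such as $c=(s,\operatorname{sign}a)$. Actions remain continuous.

**Learning from the Past.** For a past $x=(h_t,a_t)$ with $t<T$, define

$$w_j(x)=\mathbb P(z_t=j\mid x),\qquad v_j(x)=\mathbb E[u_{t+1}\mathbf 1_{z_t=j}\mid x],\qquad g_j(s)=\sum_y\Gamma_{jy}\pi_E(s,y).$$

Thus $g_j$ is the expected next command after regime $j$. Statements about almost every past or input refer to a uniformly random time $t<T$.

**Assumption 3.3 (Relevance).** For almost every $c$, the matrix $\mathbb E[w(x)w(x)^\top\mid c]$ is invertible.

In words, the past moves the belief about the regime in every direction. It may be arbitrarily correlated with the noise.

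## 4 Causal IL by Pairwise Differencing

Let $p_x$ be the density of $s_{t+1}$ given $x$, and let $q_x(s)=p_x(s)\,\mathbb E[a_{t+1}\mid x,s_{t+1}=s]$. Both are determined by the demonstration law.

**Lemma 4.1.** *Under Assumption 3.1, with $P_j=P_j(\cdot\mid c)$,*

$$p_x=\sum_jw_j(x)P_j,\qquad q_x=\sum_j\big(w_j(x)g_j+v_j(x)\big)P_j, \tag{3}$$

$$\pi_h(x,s)=\frac{\sum_jw_j(x)g_j(s)P_j(s)}{p_x(s)}. \tag{4}$$

**Derivation of the Pairwise Equation.** Whatever its memory, the noise contributes to $q_x$ only a combination of the $m$ densities $P_j$. By relevance, some signed combination of pasts with input $c$ has $w=e_j$, the $j$th basis vector. Let $(p,q)$ be the corresponding combination of (3). Define $(p',q')$ likewise for regime $l$ and another input $c'$, and put $P'_l=P_l(\cdot\mid c')$. Then

$$qp'-pq'=(g_j-g_l)P_jP'_l+\text{a linear combination of the products }P_iP'_{i'}.$$

The first term vanishes when $j=l$. The span of the products is observable, since it is spanned by the functions $p_xp_{x'}$. We can therefore search for combinations that put $qp'-pq'$ in this span. The next condition ensures that only matching regimes do so.

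**Definition 4.2 (Separation).** A pair of inputs $(c,c')$ is *separating* if the $2m^2-m$ functions

$$P_jP'_l\quad(\text{all }j,l),\qquad(g_j-g_l)P_jP'_l\quad(j\ne l) \tag{5}$$

are linearly independent. For vector actions, (5) uses the first coordinate of $g$.

### 4.1 Identification

Call a model *identified* if the following holds. Every model that satisfies Assumption 3.1 with at most $m$ regimes, the same $\chi$ and the same demonstration law has the same $\pi_h$. After relabelling, it also has the same $\pi_E$, $\Gamma$ and $P_j(\cdot\mid c)$ for almost every $c$. The competing model may have any noise law and need not satisfy any rank condition.

**Theorem 4.3 (Identification without a Horizon).** *Let $T\ge3$ and let Assumptions 3.1 and 3.3 hold. Suppose that almost every input forms a separating pair with each member of a set of inputs of positive probability. Then the model is identified.*

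Separation holds in familiar cases.

**Proposition 4.4.**

1. *Let $P_j(\cdot\mid c)=\mathcal N(F_jc,\Sigma)$ with $c=(s,a)$, $\Sigma\succ0$ and distinct matrices $F_j$. If the first coordinate of each $g_j-g_l$, $j\neq l$, is a non-constant polynomial, then Lebesgue-almost every pair of inputs is separating.*
2. *In a tabular problem with $n\ge2m^2-m$, suppose that the first coordinate of each $g_j-g_l$, $j\neq l$, is injective. Then, for almost every transition kernel, all pairs of distinct inputs are separating.*

Using many inputs at once reduces the number of states needed. Relevance also holds generically.

**Theorem 4.5 (Generic Identification).** *Consider tabular problems with $m\ge2$, $n\ge2m$, $|\mathcal C|>nd$ and $T\ge4$. Suppose that each input is produced, at some state, by a non-empty open set of actions. Fix any initial state law and any centred noise law whose marginals have full support. Then the model is identified for Lebesgue-almost every $(\pi_E,\Gamma,P)$.*

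The exceptional null set may depend on the noise law.

### 4.2 A Practical Algorithm

Now consider a tabular problem with $N$ demonstrations of length $T\ge3$. Let $\langle\cdot\rangle$ average over all demonstrations and all $t\le T-2$, a total of $K=N(T-2)$ terms. Choose a *proxy* $\iota_t$, which is any function of $(h_t,a_t)$ with values in a finite set $\mathcal I$. Form the $n\times|\mathcal I|$ matrices

$$A_c=\langle\mathbf 1_{c_t=c}\,e_{s_{t+1}}e_{\iota_t}^\top\rangle,\qquad B_c=\langle\mathbf 1_{c_t=c}\,a_{t+1}e_{s_{t+1}}e_{\iota_t}^\top\rangle.$$

Let $P_c$ and $G$ be the $n\times m$ matrices with columns $P_j(\cdot\mid c)$ and $g_j$. We write $\odot$ for the entrywise product and $^+$ for the pseudoinverse. For vector actions, Steps 1–3 below use the first coordinate, and the policy is then recovered one coordinate at a time.

> **Algorithm 1: Pair-IL**
>
> **Input:** demonstrations, $m$, a reference input $c_0$ and a threshold $\rho$.
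>
> 1. Abstain if some $A_c$ has $m$th singular value $\sigma_m(A_c)<\rho$. Otherwise let $R_c$ hold its top $m$ right singular vectors, and set $\bar A_c=A_cR_c$ and $\bar B_c=B_cR_c$.
> 2. For each $c\ne c_0$, define a linear map from pairs of $m\times m$ matrices to $\mathbb R^n$ by
> $$\mathcal L_c(Y,X)_s=\big[\bar B_{c_0}Y\bar A_c^\top-\bar A_{c_0}Y\bar B_c^\top+\bar A_{c_0}X\bar A_c^\top\big]_{ss}.$$
> Project a standard Gaussian vector onto the $m$ lowest eigenvectors of $\mathcal L_c^\top\mathcal L_c$, and call its first matrix $Y_c$. For one $c_1\ne c_0$, draw an independent second copy $Y'$.
> 3. Let $S_{c_0}$ hold the unit eigenvectors of $Y'Y_{c_1}^{-1}$, and let $S_c=(S_{c_0}^{-1}Y_c)^\top$ for $c\neq c_0$. Rescale the columns of $\bar A_cS_c$ to sum to one, giving $\hat P_c$. Set $\hat W_c=\hat P_c^+A_c$.
> 4. Solve by least squares, for $\hat G$ and $(\hat U_c)$,
> $$(\hat G\odot\hat P_c)\hat W_c+\hat P_c\hat U_c=B_c\quad(c\in\mathcal C),\qquad\textstyle\sum_c\hat U_c\mathbf 1=0.$$
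> 5. With $\hat\gamma_t=\hat P_{c_t}^+e_{s_{t+1}}$, return $\hat P$ and
> $$\hat\nu=\textstyle\sum_c\hat W_c\mathbf 1,\qquad\hat\Gamma=\operatorname{diag}(\hat\nu)^{-1}\langle\hat\gamma_t\hat\gamma_{t+1}^\top\rangle,\qquad\hat\pi_E=\hat G\hat\Gamma^{-\top}.$$

The algorithm computes averages and applies standard decompositions to matrices of polynomial size. It fits no model of the noise.

### 4.3 Theoretical Analysis

**Assumption 4.6 (Conditioning).** There are at least two inputs, and $|\pi_E|\le M$. All entries of $\Gamma$ and of every $P_c$ are at least $\rho$, and $\sigma_m(\Gamma)\ge\rho$. For every $c\ne c_0$, the matrix with columns (5) for the pair $(c_0,c)$ has full column rank and least singular value at least $\rho$.

**Theorem 4.7 (Parametric Rate under Arbitrary Noise).** *Consider a tabular problem satisfying Assumption 4.6. Let the noise be any fixed array with $\langle|u_{t+1}|^2\rangle\le M^2$, and put $\bar u=\langle u_{t+1}\rangle$. Let regimes and states be drawn as in Assumption 3.1, independently across demonstrations.*

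*There is a universal polynomial $Q$ in $(n,d,|\mathcal C|,|\mathcal I|,M,1/\rho,1/\delta)$ with the following property. If $K\ge Q^2$, then with probability at least $1-\delta$, Pair-IL either abstains in Step 1 or satisfies, after relabelling,*

$$\max_{s,j}\big|\hat\pi_E(s,j)-\pi_E(s,j)-\bar u\big|+\max_c\|\hat P_c-P_c\|+\|\hat\Gamma-\Gamma\|+\|\hat\nu-\nu\|\le\frac Q{\sqrt K}. \tag{6}$$

The offset is unavoidable, because $(\pi_E+b,u-b)$ generates the same data for every constant $b$. Random noise is covered by conditioning on it. If it is centred, independent across demonstrations and has $\mathbb E|u_t|^2\le M^2$, then $\mathbb E|\bar u|^2\le M^2/N$. If it is also uncorrelated at lags of $k$ or more, then $\mathbb E|\bar u|^2\le2kM^2/K$. Once the rank check passes, the noise horizon enters the guarantee only through this offset.

The check can pass uniformly over all patterns of temporal dependence.

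**Example 4.8.** Let $c_t=\operatorname{sign}a_t$, $|\pi_E|\le1$ and $\nu$ be uniform. Give each state a label in $\{1,\dots,m\}$, and let $\iota_t$ be the label of $s_t$. Suppose that regime $j$ persists, and produces a next state labelled $j$, each with probability at least $1-1/(32m)$. Take any noise sequence that exceeds $1$ on a quarter of the steps and is below $-1$ on another quarter.

As $T\to\infty$, each pair $(c,j)$ has frequency at least $1/(4m)-o(1)$, while $\iota_t\ne z_t$ has frequency at most $1/(16m)+o(1)$. The matrices $W_c$ of Appendix A.4 then have $\sigma_m(W_c)\ge1/(8m)$ with probability tending to one. Since $A_c=P_cW_c+o(1)$, the check passes for a threshold that does not depend on the noise sequence.

**The Imitator.** Deploying $\pi_h$ would treat the imitator's own actions as evidence about the regime (Ortega et al., 2021). Having recovered the dynamics, we can use their interventional policy instead:

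$$\pi_{\rm do}(h_t)=\sum_j\beta_t(j)\pi_E(s_t,j),\qquad\beta_1=\nu,\qquad\beta_{t+1}(y)\propto\sum_j\beta_t(j)P_j(s_{t+1}\mid c_t)\Gamma_{jy}.$$

Let $\hat\pi$ be the same policy with estimated parameters.

At test time, the executed action is the command plus noise, and $s_{t+1}\sim P_{z_t}(\cdot\mid c_t)$. Thus noise now reaches the state only through the executed action. The noise is independent of $(s_1,z)$, and its law may differ from that in training. In this setting $\beta_t$ is the true posterior of the regime under any history-dependent policy. Hence $\pi_{\rm do}$ is the best mean-square predictor of the expert's command.

Let $J$ be the expected total reward, with $r(s_t,a_t,z_t)\in[0,1]$. Call the test noise *$L$-stable* if, given any $u_{<t}$, adding $\Delta$ to $u_t$ changes the law of $(u_t,\dots,u_T)$ by at most $L|\Delta|$ in total variation. This is a path version of the condition of Swamy et al. (2022a).

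**Theorem 4.9 (Imitation Gap).** *In the setting of Theorem 4.7, with $Q$ enlarged if necessary, put $\epsilon=Q/\sqrt K+|\bar u|$. With probability at least $1-\delta$, Pair-IL either abstains or satisfies $\sup_h|\hat\pi(h)-\pi_{\rm do}(h)|\le\epsilon$. In the latter case, for every $L$-stable test noise,*

$$J(\pi_{\rm do})-J(\hat\pi)\le LT^2\epsilon,\qquad J(\pi_E)-J(\hat\pi)\le LT^2(\epsilon+\epsilon_{\rm do}),$$

*where $\epsilon_{\rm do}=T^{-1}\sum_t\mathbb E_{\pi_{\rm do}}|\pi_{\rm do}(h_t)-\pi_E(s_t,z_t)|$.*

This has the same form as the bound of Shao et al. (2025). Their estimation term is a CMR error multiplied by an ill-posedness constant, which Proposition 2.1 shows can be infinite. Here it is a finite-sample error.

## 5 Discussion

Under the stated rank conditions, a finite hidden regime can be separated from exogenous action noise without any bound on the noise's memory. The demonstrations then determine the expert's policy in each regime, as well as its average given the history.

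**Limitations.** We need finitely many Markov regimes and stochastic transitions that depend on them. The noise $u_t$ may affect $a_t$ and $s_{t+1}$, as in the formal model of Shao et al., but not $s_t$. Their experiments use a continuous regime and perturb the current state, so they are not covered. Our finite-sample result is tabular, its polynomial is not optimised, and we report no experiments.

**Future Works.** We do not know whether an efficient algorithm exists between $2m$ and $2m^2-m$ states. For scalar actions our argument cannot go below $2m$ states, because equation (7) below then has more unknowns than equations. Higher moments might need fewer states. Continuous regimes also remain open.

## A Proofs of Main Results

### A.1 Proposition 2.1 and Lemma 4.1

*Proof of Proposition 2.1.* The first claim is the tower property. For the second, take one state and independent uniform signs $\xi_0,\xi_1,\dots$. In the first model, $\pi_E=0$ and $u_t=\xi_{t-1}+\xi_t$. In the second, $u_t=0$, $z_t=(\xi_{t-1},\xi_t)$, and the expert plays $\xi_{t-1}+\xi_t$. The demonstration laws agree. At $t=2$, the targets are $0$ and $a_1/2$. ∎

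*Proof of Lemma 4.1.* Let $\mathcal F_t$ be generated by the whole noise path, $z_{1:t}$ and $(h_t,a_t)$. Given $\mathcal F_t$, the variables $s_{t+1}$ and $z_{t+1}$ are independent, with laws $P_{z_t}(\cdot\mid c_t)$ and $\Gamma_{z_t,\cdot}$. Given $\mathcal F_t$ and $s_{t+1}=s$, the expected command is therefore $g_{z_t}(s)$, and the expected action is $g_{z_t}(s)+u_{t+1}$. Multiplying by $P_{z_t}(s\mid c_t)$ and averaging given $x$ proves (3) and (4). ∎

### A.2 Identification

For a function $g:\mathcal S\to\mathbb R^d$, consider the equation

$$\sum_j\big[\omega_j(g_j-g)+b_j\big]P_j(\cdot\mid c)=0,\qquad\omega\in\mathbb R^m\setminus\{0\},\quad b_j\in\mathbb R^d. \tag{7}$$

Call a model *rigid* if both of the following hold.

- For almost every $c$, the densities $P_j(\cdot\mid c)$ are linearly independent.
- Whenever one function $g$ admits solutions $(\omega(c),b(c))$ of (7) for almost every $c$, there is a $j$ such that $g-g_j$ is constant and $\omega(c)$ is a multiple of $e_j$ for almost every $c$.

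**Lemma A.1.** *If $T\ge3$, a rigid model satisfying Assumptions 3.1 and 3.3 is identified.*

*Proof.* Mark the competing model with tildes. For almost every $c$, the identities (3) hold in both models for conditionally almost every past. By relevance, we can choose $m$ such pasts whose vectors $w(x)$ form an invertible matrix $W$. Let $\tilde W$ be the corresponding matrix of the competitor.

The functions $p_x$ of these pasts span the $m$-dimensional space $V=\operatorname{span}\{P_j\}$. They also lie in the span of the at most $m$ functions $\tilde P_i$. Hence the competitor has $m$ regimes, the $\tilde P_i$ form a basis of $V$, and $\tilde W$ is invertible.

Combine the identities (3) for these pasts with weights $\tilde W^{-1}e_i$, and put $\omega=W\tilde W^{-1}e_i\ne0$. This gives

$$\tilde P_i=\sum_j\omega_jP_j,\qquad\tilde g_i\tilde P_i-\sum_j\omega_jg_jP_j\in V^d.$$

So $g=\tilde g_i$ solves (7) for almost every $c$. By rigidity, and because densities integrate to one, $\tilde P_i=P_{j(i)}$ and $\tilde g_i=g_{j(i)}+\kappa_i$ for a constant $\kappa_i$. The map $i\mapsto j(i)$ is a permutation, since the $\tilde P_i$ are independent. Relabel so that it is the identity.

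Linear independence in (3) now gives $\tilde w=w$ and $\tilde v_j=v_j-\kappa_jw_j$ for almost every past. In both models the noise is centred and independent of the regime, so $\mathbb E\tilde v_j=\mathbb Ev_j=0$. Since $\mathbb Ew_j=\nu_j>0$, we get $\kappa_j=0$. Equation (4) identifies $\pi_h$ for $t\ge2$, and $\pi_h(s_1)=\mathbb E[a_1\mid s_1]$.

Because $T\ge3$, the two models agree on the law of $z_2$ given $(h_2,a_2)$, and so on the joint law of $(h_2,a_2,z_2)$. Given $x=(s_1,a_1)$, the density of $(s_2,z_2)$ at $(s,y)$ is

$$\sum_jw_j(x)\Gamma_{jy}P_j(s).$$

Linear independence determines $w_j(x)\Gamma_{jy}$, and hence $\Gamma$. The same density weighted by $a_2$ is

$$\sum_j\Gamma_{jy}\big(w_j(x)\pi_E(s,y)+v_j(x)\big)P_j(s).$$

Only $\pi_E(s,y)$ remains unknown here. Its coefficient is positive whenever $\sum_jw_j(x)\Gamma_{jy}>0$. This event has positive probability, because that sum has mean $\nu_y$. ∎

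*Proof of Theorem 4.3.* We verify rigidity. Independence of the products $P_jP'_1$ implies independence of the $P_j$.

Suppose that $g$ solves (7) on a set of inputs of full measure. Almost every $c$ in this set has a separating partner $c'$ in the set. Write $(\omega,b)$ and $(\omega',b')$ for the two solutions. Multiply the equation at $c$ by $\sum_l\omega'_lP'_l$, multiply the one at $c'$ by $\sum_j\omega_jP_j$, and subtract. The function $g$ cancels, leaving

$$\sum_{j,l}\big[\omega_j\omega'_l(g_j-g_l)+b_j\omega'_l-\omega_jb'_l\big]P_jP'_l=0.$$

Separation, applied to the first coordinate, gives $\omega_j\omega'_l=0$ for $j\ne l$. As both vectors are non-zero, they are multiples of the same $e_j$.

The first term in the bracket now vanishes in every coordinate. Independence of the products gives $b_i=0$ for $i\ne j$. Equation (7) and $P_j>0$ then yield $g=g_j+b_j/\omega_j$. Separation also implies that no $g_j-g_l$ with $j\neq l$ is constant, so $j$ does not depend on $c$. Lemma A.1 applies. ∎

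*Proof of Proposition 4.4.* In part 1,

$$P_jP'_l(s)\propto\exp\big(-s^\top\Sigma^{-1}s+s^\top\Sigma^{-1}(F_jc+F_lc')\big).$$

Outside finitely many proper subspaces of pairs $(c,c')$, the $m^2$ vectors $F_jc+F_lc'$ are distinct. Distinct exponentials are independent over the polynomials. A vanishing combination of (5) therefore vanishes separately for each $(j,l)$. Its coefficients are zero because $g_j-g_l$ is non-constant for $j\neq l$.

In part 2, allot two states to each $(j,l)$ with $j\ne l$ and one state to each $(j,j)$, all disjoint. Let $P_j$ be uniform on the states allotted to $(j,\cdot)$, and $P'_l$ uniform on those allotted to $(\cdot,l)$. The products have disjoint supports, so injectivity makes (5) independent. The Gram determinant of (5) is thus a non-zero polynomial on the product of simplices, and it vanishes only on a null set. ∎

### A.3 Proof of Theorem 4.5

We show that rigidity and relevance each hold almost everywhere, and then apply Fubini's theorem and Lemma A.1.

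**Rigidity.** For almost every $(\pi_E,\Gamma)$, each $g_j-g_l$ with $j\neq l$ is injective on $\mathcal S$. Fix such a choice.

First take $g$ such that none of the functions $f_j=g_j-g$ is constant. We claim that there are disjoint two-element sets $E_1,\dots,E_m\subseteq\mathcal S$ with $f_j$ non-constant on $E_j$.

Say that regime $j$ *rejects* a pair of states if $f_j$ is constant on it. By injectivity, each pair is rejected by at most one regime. Choose any $m$ disjoint pairs. By Hall's theorem they can be assigned as required, unless one regime $j$ rejects them all. In that case we change the pairs as follows.

- Suppose $f_j$ is constant on their union. Swap into the first pair an unused state at which $f_j$ differs. Then $j$ accepts the first pair, and every other regime accepts the second.
- Otherwise, $f_j$ differs between two pairs $\{s_1,s_2\}$ and $\{s_3,s_4\}$. It accepts both crossed pairings of these four states. If $m\ge3$, use either, since an untouched pair is accepted by all other regimes. If $m=2$, the other regime accepts $\{s_1,s_2\}$, so it accepts $\{s_1,s_3\}$ or $\{s_2,s_3\}$. Use the crossed pairing that contains that pair.

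This proves the claim.

With $P_j$ uniform on $E_j$, the linear map $(\omega,b)\mapsto\sum_j(\omega_jf_j+b_j)P_j$ is injective. Let $D=m(n-1)$ be the dimension of the set of matrices $P_c$. For our fixed $g$, those admitting a solution of (7) lie in an algebraic set of dimension at most $D-1$.

Now let $g$ vary over its $nd$ dimensions. The dimension of a semialgebraic set is at most that of its base plus that of its largest fibre, and projection does not increase dimension (Bochnak et al., 1998). So the kernels for which some such $g$ solves (7) at every input form a set of dimension at most

$$nd+|\mathcal C|(D-1)<|\mathcal C|D.$$

This is a null set.

It remains to treat $g=g_j+\kappa$ with $\kappa$ constant. Then (7) reads

$$\sum_{l\ne j}\omega_l(g_l-g_j)P_l+\sum_l(b_l-\omega_l\kappa)P_l=0.$$

If the $P_l$ are uniform on any disjoint pairs, this forces all the coefficients $\omega_l$ $(l\neq j)$ and $b_l-\omega_l\kappa$ to vanish. This injectivity condition does not involve $\kappa$, and it holds for almost every $P_c$. It gives both $\omega\propto e_j$ and linear independence of the $P_l$.

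**Relevance.** Fix $\pi_E$ and an input $c$. Let $s^*$ be a state at which an open set of actions produces $c$. Choose distinct states $s^1,\dots,s^m$ other than $s^*$, and define

$$H_{jl}=\mathbb P(z_3=j,\ s_2=s^l,\ s_3=s^*,\ c_3=c).$$

Each column of $H$ is an integral of $w(x)$ over pasts with input $c$. If $H$ is invertible, then $c$ has positive probability and relevance holds at $c$.

For the fixed noise law, $H$ is polynomial in $(P,\Gamma,\nu)$. Evaluate it at $\Gamma=I$, uniform $\nu$, and $P_j$ uniform on $\{s^j,s^*\}$ for every input. It is then diagonal, with

$$H_{jj}=\frac1{4m}\,\mathbb P\big(\chi(s^*,\pi_E(s^*,j)+u_3)=c\big)>0.$$

By continuity, $\det H\ne0$ at nearby positive $P$ and positive doubly stochastic $\Gamma$. The stationary law is a rational function of a positive $\Gamma$. Hence $\det H$ is a non-zero rational function of $(P,\Gamma)$ and vanishes only on a null set. There are finitely many inputs, which completes the proof. ∎

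### A.4 Proof of Theorem 4.7

Replace $(\pi_E,u)$ by $(\pi_E+\bar u,u-\bar u)$. This changes neither the data nor (5), and at most doubles $M$. We may therefore assume $\bar u=0$. We treat one action coordinate at a time.

Put $\varepsilon=K^{-1/2}$. Throughout, $O(\cdot)$ hides polynomials in the parameters of the theorem; note that $m\le n$. A matrix is *well conditioned* if it and its inverse have norm $O(1)$. Taking $Q$ large makes $\varepsilon$ smaller than each of the finitely many inverse polynomials needed below. Separation gives $\sigma_m(P_c)\ge\rho$, because multiplying a vector entrywise by a probability vector cannot increase its norm.

**Concentration.** Define the unobserved quantities

$$W_c=\langle\mathbf 1_{c_t=c}\,e_{z_t}e_{\iota_t}^\top\rangle,\qquad U_c=\langle\mathbf 1_{c_t=c}\,u_{t+1}e_{z_t}e_{\iota_t}^\top\rangle,\qquad\gamma_t=P_{c_t}^+e_{s_{t+1}}.$$

They have norm $O(1)$. We do not need $W_c$ or $U_c$ to converge. With probability at least $1-\delta/2$,

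$$A_c=P_cW_c+O(\varepsilon),\qquad B_c=(G\odot P_c)W_c+P_cU_c+O(\varepsilon), \tag{8}$$

$$\sum_cW_c\mathbf 1=\nu+O(\varepsilon),\qquad\sum_cU_c\mathbf 1=O(\varepsilon), \tag{9}$$

$$\langle\gamma_t\gamma_{t+1}^\top\rangle=\operatorname{diag}(\nu)\Gamma+O(\varepsilon). \tag{10}$$

By Markov's inequality, it suffices to show that each error has second moment $O(1/K)$.

- By the proof of Lemma 4.1, the errors in (8) are averages of martingale differences for $(\mathcal F_t)$. Each difference has second moment $O(1+|u_{t+1}|^2)$.
- Since $\bar u=0$, both errors in (9) have the form $\langle\alpha_t(e_{z_t}-\nu)\rangle$ with fixed weights, namely $\alpha_t=1$ and $\alpha_t=u_{t+1}$. The chain is stationary, and its covariances at lag $r$ are $O((1-\rho)^r)$. The second moment is therefore $O(\langle\alpha_t^2\rangle/K)$.
- We have $\mathbb E[\gamma_t\mid\mathcal F_t]=e_{z_t}$, and $s_{t+1}$ and $z_{t+1}$ are independent given $\mathcal F_t$. Hence $\mathbb E[\gamma_t\gamma_{t+1}^\top\mid\mathcal F_t]=e_{z_t}e_{z_t}^\top\Gamma$. The deviations from this mean are martingale differences along even times and along odd times. Together with (9), this gives (10).

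Condition on the data and regimes. Assume that (8)–(10) hold and that the algorithm does not abstain.

**Step 1.** Put $\bar W_c=W_cR_c$ and $\bar U_c=U_cR_c$. Since $\sigma_m(\bar A_c)\ge\rho$, (8) gives $\sigma_m(P_c\bar W_c)\ge\rho/2$. So $\bar W_c$ is well conditioned, and $R_c\bar W_c^{-1}$ is a right inverse of $W_c$ with norm $O(1)$.

**Step 2.** Let $\mathcal L_c^\circ$ be $\mathcal L_c$ with the errors in (8) removed. Write $P_j$ for the densities at $c_0$ and $P'_l$ for those at $c$. Expanding the definition gives

$$\mathcal L_c^\circ(Y,X)=\sum_{j,l}\big[\Omega_{jl}(g_j-g_l)+\Xi_{jl}\big]P_jP'_l,$$

where

$$\Omega=\bar W_{c_0}Y\bar W_c^\top,\qquad\Xi=\bar W_{c_0}X\bar W_c^\top+\bar U_{c_0}Y\bar W_c^\top-\bar W_{c_0}Y\bar U_c^\top.$$

The change of variables $(Y,X)\mapsto(\Omega,\Xi)$ is block triangular and well conditioned. By Assumption 4.6, the kernel of $\mathcal L_c^\circ$ is exactly $\{\Omega\text{ diagonal},\ \Xi=0\}$. It has dimension $m$, and every non-zero singular value is at least $1/O(1)$.

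We use the Davis–Kahan (1970) theorem in the following form. Suppose a positive semidefinite matrix has an $m$-dimensional kernel and all other eigenvalues at least $\lambda$. Then a symmetric perturbation of norm $\eta\le\lambda/4$ moves the projector onto its $m$ lowest eigenvectors by at most $2\eta/\lambda$.

Apply this to $\mathcal L_c^\top\mathcal L_c$. On the event that the Gaussian draws have norm $O(1)$,

$$Y_c=\bar W_{c_0}^{-1}D_c\bar W_c^{-\top}+O(\varepsilon),\qquad Y'=\bar W_{c_0}^{-1}D'\bar W_{c_1}^{-\top}+O(\varepsilon).$$

Here $D_c$ and $D'$ are the diagonal matrices obtained by projecting the same draws onto the exact kernels. Their diagonals are independent centred Gaussian vectors with well-conditioned covariances.

With probability at least $1-\delta/2$, the draws have norm $O(1)$, every $D_c$ is well conditioned, and the diagonal entries of $D'D_{c_1}^{-1}$ are at least $1/O(1)$ apart. For the last claim, condition on $D_{c_1}$. Each difference of two entries is then Gaussian with variance at least $1/O(1)$, and a union bound applies.

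**Step 3.** We now have

$$\bar W_{c_0}\,Y'Y_{c_1}^{-1}\,\bar W_{c_0}^{-1}=D'D_{c_1}^{-1}+O(\varepsilon).$$

This real matrix has disjoint Gershgorin discs, so its eigenvalues are real and simple. The eigenvalue equation and the gap show that its $j$th eigenvector is proportional to $e_j+O(\varepsilon)$. After relabelling, $S_{c_0}=\bar W_{c_0}^{-1}\Lambda+O(\varepsilon)$ for a well-conditioned diagonal $\Lambda$. It follows that $S_c=\bar W_c^{-1}D_c\Lambda^{-1}+O(\varepsilon)$ for $c\neq c_0$.

Thus each $\bar A_cS_c$ equals $P_c$ times a well-conditioned diagonal matrix, up to $O(\varepsilon)$. The labels agree across inputs. Normalising the columns gives $\hat P_c=P_c+O(\varepsilon)$, and then $\hat W_c=W_c+O(\varepsilon)$.

**Step 4.** Consider the linear map

$$\mathcal T(\Delta,(V_c))=\Big(\big((\Delta\odot P_c)W_c+P_cV_c\big)_c,\ \sum_cV_c\mathbf 1\Big).$$

We show that its argument has norm $O(r)$ whenever its value has norm $r$. Multiply by the right inverses of $W_{c_0}$ and $W_{c_1}$, and take column $j$. For some matrices $Z$ and $Z'$,

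$$\Delta_jP_j+\sum_lZ_{lj}P_l=O(r),\qquad\Delta_jP'_j+\sum_lZ'_{lj}P'_l=O(r).$$

Multiply these by $P'_j$ and $P_j$ respectively, and subtract:

$$\sum_lZ_{lj}P_lP'_j-\sum_lZ'_{lj}P_jP'_l=O(r).$$

Assumption 4.6 gives $Z_{lj}=O(r)$ for $l\ne j$. This uses only the products in (5), so it applies to every action coordinate. As $P_j\ge\rho$, we obtain $\Delta_j=\kappa_j+O(r)$ with the constant $\kappa_j=-Z_{jj}$.

Substituting back gives $V_c=-\operatorname{diag}(\kappa)W_c+O(r)$ for every $c$. The last component of $\mathcal T$ then gives

$$\kappa_j\Big(\sum_cW_c\mathbf 1\Big)_j=O(r).$$

By (9) and $\nu_j\ge\rho$, we get $\kappa=O(r)$, as required.

The linear map used by the algorithm differs from $\mathcal T$ by $O(\varepsilon)$, so it is also bounded below by $1/O(1)$. By (8) and (9), the true $(G,(U_c))$ has residual $O(\varepsilon)$. Hence $\hat G=G+O(\varepsilon)$.

**Step 5.** Uniformly in $t$, $\hat\gamma_t=\gamma_t+O(\varepsilon)$. Equations (9) and (10) give $\hat\nu=\nu+O(\varepsilon)$ and $\hat\Gamma=\Gamma+O(\varepsilon)$. Finally, $G=\pi_E\Gamma^\top$ as matrices and $\sigma_m(\Gamma)\ge\rho$, so $\hat\pi_E=\pi_E+O(\varepsilon)$. Undoing the initial shift proves (6). ∎

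### A.5 Proof of Theorem 4.9

Work on the successful event of Appendix A.4, with the same notation. All entries of $\hat P$, $\hat\Gamma$ and $\hat\nu$ are within a factor $1\pm O(\varepsilon)$ of the true ones.

For positive vectors, Hilbert's projective metric is

$$d_H(\beta,\beta')=\log\max_{i,j}\frac{\beta_i\beta'_j}{\beta_j\beta'_i}.$$

It is unchanged by normalisation and by a common positive reweighting. A matrix with entries in $[\rho,1]$ contracts it by a factor of at most $(1-\rho)/(1+\rho)$ (Birkhoff, 1957). Along every history, therefore,

$$d_H(\hat\beta_{t+1},\beta_{t+1})\le(1-\rho)\,d_H(\hat\beta_t,\beta_t)+O(\varepsilon).$$

So $\|\hat\beta_t-\beta_t\|_1=O(\varepsilon)$ uniformly in $t$. With (6), this gives $\sup_h|\hat\pi(h)-\pi_{\rm do}(h)|\le O(\varepsilon)+|\bar u|$.

Now take two policies $\pi$ and $\pi'$, where $\pi'$ may observe the regime. Let hybrid $t$ follow $\pi$ before time $t$ and $\pi'$ from time $t$ on. Hybrids $t$ and $t+1$ differ only in the command at time $t$. Call the difference $\Delta_t$.

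Condition on the regime path, $u_{<t}$ and $h_t$. This fixes $\Delta_t$, and the remaining noise has its conditional law given $u_{<t}$. Rewards, transitions and later commands depend on the command at time $t$ only through $a_t$. Changing that command is thus equivalent to adding $\Delta_t$ to $u_t$. By stability, the expected returns of the two hybrids differ by at most $LT\,\mathbb E_\pi|\Delta_t|$. Summing over $t$,

$$|J(\pi)-J(\pi')|\le LT\sum_{t=1}^T\mathbb E_\pi|\Delta_t|.$$

Applying this to $(\hat\pi,\pi_{\rm do})$ and to $(\pi_{\rm do},\pi_E)$ proves both bounds. ∎
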